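\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{exmp}{Example}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assu}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{Screening Workers without Commitment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An employer screens a worker who privately knows his cost and can prove, but not fake, a status that may earn her a tax credit. She has no long-term contracts and cannot promise how she will react to evidence. In each period she makes one wage offer, and the worker accepts, quits for good, or presents evidence. We allow any finite order of evidence and any distribution of types. Costs are convex and single-crossing and satisfy a third-derivative condition, and the credit is retroactive and non-decreasing in evidence. If presenting evidence carries any reward, however small, then \emph{every} equilibrium outcome converges to the optimal contract under full commitment as periods become short. If each presentation carries any cost, however small, then with short periods nobody discloses, and the credit has no effect in the limit. For two groups, a reward, and a sufficiently regular optimal contract, we also determine when workers disclose: the mass still hiding their status is proportional to the cumulative multiplier on the disclosure constraint.
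\end{abstract}

\section{Introduction}

A worker who tells his employer that he is a veteran, an ex-felon, or a welfare recipient cannot take the statement back. It may bring the employer a subsidy, such as the Work Opportunity Tax Credit (WOTC). It also tells her something about the lowest wage he will accept, and she is free to use that information.

\citet{huang} studies this situation as a screening problem. A principal (she) offers one menu to agents (he) who prove membership in a trait group and another to everyone else. Because a trait agent can hide his status, the first menu must be at least as attractive as the second. When this constraint binds, the optimal contract promises trait agents more than the principal would offer them if she knew who they were. In the direct mechanism they all identify themselves, so she would like to break the promise at once. The protection that concealment gives to workers therefore seems to rest on her commitment power.

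We ask whether it does. Can the optimal contract survive when the principal makes no promises? If so, is it one equilibrium among many, or the only outcome? And who actually conceals?

We replace the menus with at-will employment. Output is produced over $n$ short periods. In each period the principal offers a payment for that period alone. The agent accepts, quits for good, or presents evidence, in which case she makes a new offer. We allow any finite partial order of evidence and any joint distribution of cost and evidence, with no likelihood-ratio or hazard-rate condition. The cost function is convex and single-crossing and satisfies a third-derivative condition (Assumption~\ref{as:cost}). The credit applies to all wages once the status is shown, and more evidence never lowers it.

Our main result (Theorem~\ref{thm:main}) supposes that the agent receives some reward for presenting evidence, which can be arbitrarily small. Then equilibria exist, and in every one of them the principal's profit is within an explicit $O(1/n)$ of her profit under full commitment. Outputs and rents converge to those of the optimal contract. No refinement of off-path beliefs is used. The same holds with no reward in the equilibria in which agents show their evidence before they leave.

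Our second result (Theorem~\ref{thm:cost}) takes up costly evidence, which \citet{huang} leaves for future work, in the at-will game. If each presentation has a positive cost and periods are short, nobody discloses in any equilibrium. The outcome converges to the optimal group-blind contract without a credit, however generous the credit is. The sign of the worker's own payoff from disclosure thus selects between two unique limiting outcomes.

Our third result (Theorem~\ref{thm:hide}) returns to the setting of Theorem~\ref{thm:main} with two groups. Over any range of output on which the optimal contract is suitably regular, the limiting distribution of disclosure times is the same in all equilibria. The mass of trait agents who are still hiding is the cumulative multiplier on the across-group incentive constraint, divided by the employer's share of their wages. In the commitment model nobody conceals, and this multiplier is only a shadow price. Here it counts workers. When the credit is positive and the constraint distorts the non-trait contract, a rule that requires disclosure before the first offer makes the commitment profit unattainable (Proposition~\ref{prop:deadline}).

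The proof of Theorem~\ref{thm:main} neither solves for the optimal contract nor constructs equilibrium strategies. We show that the principal can secure, type by type and up to $O(1/n)$, the profit of any deterministic incentive compatible contract. She needs only that the agent does not quit on an offer above his cost and does not leave with evidence unshown. When he chooses to disclose is irrelevant to this guarantee.

\subsection*{Related Literature}

The closest work is \citet{sv}. For one indivisible good and finitely many types, they construct a sequential equilibrium of a bargaining protocol with cheap talk and evidence that implements the optimal mechanism. Their construction uses the dual of the mechanism design problem, and the idea of reading multipliers as an agent's mixed strategy is theirs and that of \citet{gr04}. We treat variable output with convex costs, subsidies, and arbitrary distributions, in a game without cheap talk. More importantly, our conclusion concerns all equilibria. In the same way, Theorem~\ref{thm:hide} shows that behavior \emph{must} follow the multiplier.

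Commitment is also known to have no value in several models of persuasion with evidence \citep{gr06,sher,hkp,bdl}. There, the agent's preferences over the principal's actions are independent of his type, or depend on it only in a very restricted way. This excludes screening by quantity and wage. \citet{hkp} obtain uniqueness with their truth-leaning refinement, which restricts both tie-breaking and off-path beliefs. Our small reward resembles the first half of that refinement, and we do not need the second.

\citet{vaidya} and \citet{mcadams} study sellers who commit to their response to evidence, the latter with costly disclosure. In \citet{alv} the buyer discloses first and the seller then sets a price. Three older ideas enter our proofs: pricing each increment of output separately \citep{wilson}, relaxing a screening problem to its downward constraints \citep{moore,yang}, and the hold-up argument of \citet{diamond}, which underlies Theorem~\ref{thm:cost}. \citet{bp} use the last of these to obtain a unique commitment outcome in durable-goods monopoly.

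Section~\ref{sec:model} sets out the game, and Section~\ref{sec:eq} contains the results. Section~\ref{sec:quad} works through an example, Section~\ref{sec:policy} discusses policy, and Section~\ref{sec:conc} concludes. Proofs are in Appendix~\ref{app}.

\section{Screening Model with At-Will Employment}\label{sec:model}

An agent's type is $t=(\theta,e)\in[0,1]\times E$, where $\theta$ is his cost type and $e$ is his evidence. The set $E$ is finite and partially ordered by $\preceq$, with a least element $N$ that stands for no evidence. An agent with evidence $e$ can present any $e'\preceq e$. Types are drawn from an arbitrary Borel probability measure $\pi$. The two groups of \citet{huang} are the case $E=\{N,T\}$ with $N\prec T$.

Suppose that the agent produces $Q\in[0,\bar q]$, is paid $w$ in total, and has shown $\hat e$ by the end of the relationship. The payoffs of the principal and the agent are
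\[
PQ-(1-\tau(\hat e))\,w \qquad\text{and}\qquad w-C(Q,\theta)+B(\hat e).
\]
Here $P>0$ is the output price and $\tau$ is the tax credit. The term $B$, with $B(N)=0$, is the agent's direct payoff from disclosure, such as a certification bonus net of stigma and paperwork. We call the expectation of $w-C(Q,\theta)$ his \emph{rent}. The following assumptions hold throughout.

\begin{assu}\label{as:cost}
$C$ is twice continuously differentiable on $[0,\bar q]\times[0,1]$, with $C(0,\theta)=0$, $C_q\ge0$, $C_{qq}>0$, and $C_{q\theta}>0$. Moreover, $C_{q\theta}$ is non-decreasing in $q$.
\end{assu}

\begin{assu}\label{as:credit}
$\tau:E\to[0,1)$ is non-decreasing, and $\tau(N)=0$.
\end{assu}

The last part of Assumption~\ref{as:cost} is the usual condition under which lotteries are useless. It is not among the maintained assumptions of \citet{huang}, but it holds for his quadratic cost and for every cost of the form $\theta q+c(q)$. We write
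\[
a(e)=1-\tau(e),\qquad \underline a=\min_e a(e),\qquad \kappa=\underline a\,\min C_{qq},\qquad S_t(q)=Pq-a(e)C(q,\theta).
\]
Thus $S_t''\le-\kappa<0$. Let $q^o(t)$ be the maximizer of $S_t$ on $[0,\bar q]$.

\subsection{Timeline}

The game $\Gamma_n$ has $n$ periods and no discounting. Put $\delta=\bar q/n$ and $x_i=i\delta$. Working in period $i$ raises output from $x_{i-1}$ to $x_i$ and costs
\[
c_i(\theta)=C(x_i,\theta)-C(x_{i-1},\theta).
\]
Payments lie on the grid $\{0,\eta,2\eta,\dots,L\delta\}$, where $\eta=\delta/n$ and $L$ is a fixed integer larger than $\max C_q$.

The agent starts with $N$ shown. In period $i$ the principal offers a payment, and the agent does one of three things.
\begin{enumerate}
\item He \emph{accepts}. He works, is paid, and period $i+1$ begins.
\item He \emph{quits}. The game ends.
\item He \emph{presents} evidence strictly above what he has shown so far. The offer lapses, and the principal makes a new offer for period $i$.
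\end{enumerate}
Acceptance in period $n$ ends the game, and the agent may attach further evidence to that acceptance.

\subsection{Equilibrium}

An \emph{equilibrium} is a perfect Bayesian equilibrium in behavior strategies that are measurable in the type. The principal and every type of agent act optimally at every history. Beliefs are concentrated on types who possess the evidence shown, are unchanged by the principal's moves, and follow Bayes' rule after every action that has positive probability under the current belief.

\subsection{Commitment Benchmark}

By \citet{bw}, a principal who can commit may ask for the cost type and for all evidence.

\begin{defn}[Contract]
A contract measurably assigns to each type $t=(\theta,e)$ a lottery $(Q_t,w_t)$ with integrable wage, such that the rent $U(t)=\E[w_t-C(Q_t,\theta)]$ satisfies
\[
U(t)\ge0,\qquad U(t)\ge \E[w_{t'}-C(Q_{t'},\theta)]\quad\text{for all } t'=(\theta',e')\text{ with }e'\preceq e.
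\]
Its profit is $\int\big(\E S_t(Q_t)-a(e)U(t)\big)\,d\pi$. The supremum of profit over all contracts is denoted by $V$.
\end{defn}

For two groups and deterministic contracts, these are the individual rationality, within-group, and across-group constraints of \citet{huang}. A \emph{one-group problem} is the case in which $E$ has one element. In such a problem we allow any constant credit in $[0,1)$; the lemmas below do not use $\tau(N)=0$.

\section{Equilibrium Contracts}\label{sec:eq}

\subsection{The Agent's Problem}

\begin{lemma}\label{lem:exist}
For every $n$ and every $B$, the game $\Gamma_n$ has an equilibrium.
\end{lemma}

The agent's equilibrium behavior may be complicated. He can delay disclosure, randomize, or work at a loss in the hope of better offers. The guarantee below uses only two features of it:
\begin{itemize}
\item[(F1)] he never quits in period $i$ when offered more than $c_i(\theta)$;
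\item[(F2)] he never ends the game without having shown all his evidence.
\end{itemize}
Property (F1) holds at every history of every equilibrium, since he could accept and then quit. If $B$ is strictly increasing, so does (F2), since he could present his evidence and then leave.

\subsection{The Principal's Problem}

We keep only the constraints that stop an agent from imitating a costlier one.

\begin{defn}[Downward Feasibility]
A pair of bounded measurable functions $q:[0,1]\times E\to[0,\bar q]$ and $U:[0,1]\times E\to[0,\infty)$ is downward feasible if
\begin{equation}\label{eq:D}
U(\theta,e)\ \ge\ U(\theta',e')+C\big(q(\theta',e'),\theta'\big)-C\big(q(\theta',e'),\theta\big)
\quad\text{whenever }\theta\le\theta',\ e'\preceq e .
\end{equation}
Its value is $J(q,U)=\int\big(S_t(q(t))-a(e)U(t)\big)\,d\pi$.
\end{defn}

Let
\[
\varepsilon_n=\frac{(P+1)\,\bar q}{n}.
\]

\begin{lemma}[Guarantee]\label{lem:guar}
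For every downward feasible $(q,U)$, the principal has a pure strategy in $\Gamma_n$ with the following property. For every type $t=(\theta,e)$ and every play in which the agent obeys (F1) and (F2), her payoff is at least
\[
S_t(q(t))-a(e)U(t)-\varepsilon_n .
\]
Her offer depends only on the period $i$ and the evidence shown, and it never exceeds $c_i(1)+\eta$.
\end{lemma}

The strategy pays just enough to retain the costliest type who holds exactly the evidence shown and is supposed to be still working. Three facts make it work. First, wherever the agent switches from one pay scale to another, his cumulative earnings give him no more than the rent $U$, up to rounding. Second, he cannot leave early, because before leaving he shows his evidence and meets an offer designed to retain him. Third, no offer exceeds the value of the output, up to rounding, so the principal does not mind if concealment keeps him at work too long.

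The guarantee also settles the benchmark.

\begin{lemma}\label{lem:bench}
$V$ is the supremum of $J$ over downward feasible pairs. There is a deterministic optimal contract, with outputs $q^*$ and rents $U^*$, and the outputs and rents of an optimal contract are unique $\pi$-almost everywhere. Furthermore:
\begin{enumerate}
\item Every contract with profit at least $V-\varepsilon$ satisfies $\int\E(Q_t-q^*(t))^2\,d\pi\le4\varepsilon/\kappa$.
\item Along any sequence of contracts whose profits tend to $V$, rents converge to $U^*$ uniformly on the support of $\pi$.
\item $q^*\le q^o$ almost everywhere, and $U^*(1,e)=0$ whenever $(1,e)$ is in the support of $\pi$.
\end{enumerate}
\end{lemma}

We can now state the main theorem.

\begin{thm}\label{thm:main}
Let Assumptions~\ref{as:cost} and~\ref{as:credit} hold, and let $B$ be strictly increasing. Then $\Gamma_n$ has an equilibrium, and in every equilibrium:
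\begin{enumerate}
\item every agent shows all his evidence by the time he leaves;
\item the principal's expected payoff lies in $[V-\varepsilon_n,\,V]$;
\item output satisfies $\E\,(Q-q^*(t))^2\le 4\varepsilon_n/\kappa$.
\end{enumerate}
Along any sequence of equilibria with $n\to\infty$, rents converge to $U^*$ uniformly on the support of $\pi$.

If $B\equiv0$, equilibria satisfying (F2) at every history exist, and all these conclusions hold for them.
\end{thm}

The bounds do not depend on the distribution of types, the number of groups, or the size of the reward. The theorem covers the separating and pooling contracts of \citet{huang}, for costs satisfying Assumption~\ref{as:cost}, as well as contracts with bunching or with many alternations between the two regimes. Lemma~\ref{lem:guar} does not use the last part of Assumption~\ref{as:cost}. Without that condition, the principal still earns at least the profit of any deterministic contract, less $\varepsilon_n$.

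\subsection{Costly Disclosure}

Let $V^0$ and $q^0$ be the value and the optimal output of the one-group problem with no credit, in which $\theta$ has its marginal distribution under $\pi$. This is the best group-blind contract in the absence of the program.

\begin{thm}\label{thm:cost}
Let Assumptions~\ref{as:cost} and~\ref{as:credit} hold. Suppose that $B(e')-B(e)\ge k>0$ whenever $e'\prec e$, and that $\varepsilon_n<\underline a\,k$. Then in every equilibrium of $\Gamma_n$, with probability one no evidence is presented. The principal's expected payoff lies in $[V^0-\varepsilon_n,\,V^0]$, and $\E\,(Q-q^0(\theta))^2\le4\varepsilon_n/\kappa$.
\end{thm}

After the last disclosure, the principal leaves almost no further rent to the costliest agent who made it, so he does not recover his cost. A principal with commitment could reimburse that cost and would lose at most $\max|B|$. With short periods, commitment is therefore worth nothing when disclosure is slightly rewarded, and it is worth at least $V-V^0-\max|B|$ when disclosure is costly.

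\subsection{The Timing of Disclosure}

Theorem~\ref{thm:main} says that everyone discloses eventually, but not when. Let $E=\{N,T\}$, let the trait group have share $\pi_T\in(0,1)$, and write $\tau=\tau(T)$. Let $Z$ be the output that a trait agent has produced when he presents his evidence. The marginal type of group $j$ at output $x$ is
\[
p_j(x)=\sup\{\theta: q^*(\theta,j)>x\},\qquad \sup\emptyset=0 .
\]

\begin{defn}[Regular Interval]
An open interval $I\subset(0,\bar q)$ is regular if, on $I$, the function $p_T$ is continuous, takes values in $(0,1)$, has difference quotients bounded above by a negative constant, and satisfies $C_q(x,p_T(x))<P/(1-\tau)$.
\end{defn}

In words, over these outputs the trait schedule is strictly decreasing and Lipschitz in the cost type, and it is distorted downward.

\begin{thm}\label{thm:hide}
Let $E=\{N,T\}$. Suppose that the cost distributions $F^N$ and $F^T$ of the two groups have densities $f^N$ and $f^T$ that are continuous and positive on $(0,1)$. Take any sequence of equilibria covered by Theorem~\ref{thm:main}, with $n\to\infty$. For every $x$ in a regular interval, with $\theta=p_T(x)$,
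\begin{equation}\label{eq:hide}
\Pr(Z>x\mid T)\ \longrightarrow\ F^T(\theta)-f^T(\theta)\,\frac{\frac{P}{1-\tau}-C_q(x,\theta)}{C_{q\theta}(x,\theta)} .
\end{equation}
\end{thm}

In the notation of \citet[proof of Theorem 1]{huang}, the right side of \eqref{eq:hide} is $\Xi^T(\theta)/((1-\tau)\pi_T)$, where $\Xi^T(\theta)=\int_0^\theta\lambda$ and $\lambda$ is the multiplier on the across-group constraint. It is zero wherever the trait output solves its own virtual cost equation.

Formula \eqref{eq:hide} explains why the principal does not renege. Her gain from cutting the pay of known trait agents is proportional to the number of them who would stay. Enough low-cost trait agents remain hidden that this gain just equals her loss from those who would quit. Concealment does the work of the promise. The next result shows that the option to disclose late cannot in general be removed.

\begin{prop}\label{prop:deadline}
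Let $E=\{N,T\}$, $\tau>0$, and $B\equiv0$. Modify $\Gamma_n$ so that evidence can be presented only before the first offer. Suppose that $q^*(\cdot,N)$ differs, with positive probability, from the optimal output in the one-group problem of the non-trait agents. Then along every sequence of equilibria with $n\to\infty$, the limit superior of the principal's payoff is strictly less than $V$.
\end{prop}

\section{Equilibrium under the Quadratic Cost}\label{sec:quad}

When $C(q,\theta)=\frac12q^2+\theta q$, the limit in \eqref{eq:hide} is $F^T(\theta)-f^T(\theta)\big(\frac{P}{1-\tau}-\theta-x\big)$.

\begin{exmp}\upshape
Let $P=1$, $\tau=1/6$, $\pi_T=1/2$, $\bar q=2$, $F^T(\theta)=\theta$, and $F^N(\theta)=\theta^2$. Trait agents tend to have lower costs. By Corollary 2 of \citet{huang}, with outputs truncated at zero, the optimal contract separates the groups for $\theta<2/5$:
\[
q^*(\theta,T)=\tfrac65-2\theta,\qquad q^*(\theta,N)=1-\tfrac32\theta .
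\]
It pools them at the output
\[
q_p(\theta)=\frac{6+2\theta-18\theta^2}{5+12\theta}
\]
from $\theta=2/5$ up to the hiring cutoff $(1+\sqrt{109})/18\approx0.636$.

With any reward for disclosure, all equilibrium outcomes converge to this contract. By Theorem~\ref{thm:hide}, the share of the trait group still hiding at output $x=q_p(\theta)\in(0,2/5)$ converges to
\[
\frac{6\theta\,(\theta-2/5)}{5+12\theta}.
\]
About 11 percent of hired trait agents start work in hiding. They disclose gradually, and all have done so when output reaches $2/5$, where the two pay scales part.

With any cost of disclosure, all equilibrium outputs converge instead to $q^0(\theta)=\max\{0,(1-3\theta^2)/(1+2\theta)\}$. No credit is claimed, and the hiring cutoff of both groups falls to $1/\sqrt3\approx0.577$.
\end{exmp}

\section{Policy Implication}\label{sec:policy}

First, the model's optimal contracts do not require an employer to announce group-specific menus. Under the conditions of Theorem~\ref{thm:main} they emerge from ordinary retention offers, and workers receive the rents that the option to conceal would secure for them under commitment.

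Second, it matters who receives the subsidy. Take-up of the WOTC among eligible workers is low \citep{hamersma}, whereas every eligible hire is certified in the commitment model. Theorem~\ref{thm:cost} shows that a small stigma can eliminate take-up. A larger credit does not help, because the employer cannot promise to share it. A payment to the worker that slightly exceeds the stigma, and does not depend on his being hired, restores the optimal contract. The sharpness of this switch relies on all workers having the same $B$.

Third, deadlines matter. The WOTC statute requires that eligibility be certified or pre-screened by the start of work (26 U.S.C.\ \S51(d)(13)). Proposition~\ref{prop:deadline} studies a stylized version of this rule. When the disclosure constraint distorts the non-trait contract, the rule prevents an employer without commitment from attaining the optimal contract's profit. Certification on the job, with a retroactive credit, removes this obstacle.

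\section{Conclusion}\label{sec:conc}

In the screening model studied here, an employer needs neither a long-term contract nor a promise about how she will treat evidence. If workers show their evidence before they leave, spot offers reproduce the optimal contract in every equilibrium as periods shrink. With two groups and a regular contract, the multiplier on the disclosure constraint then measures actual concealment. If disclosure is costly, evidence goes unused.

One form of commitment remains in our game: a worker who quits is not recalled. Allowing recall would introduce Coasian bargaining, which our argument does not address. A second open question is the case in which the stigma is private information and takes both signs.

\appendix
\section{Omitted Proofs}\label{app}

For $\theta\le\theta'$, Assumption~\ref{as:cost} implies that
\begin{equation}\label{eq:sc}
q\mapsto C(q,\theta')-C(q,\theta)\quad\text{is non-decreasing and convex.}
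\end{equation}
In particular, each $c_i$ is non-decreasing in $\theta$. Also, $0\le c_i<L\delta$.

\subsection*{Proof of Lemma~\ref{lem:exist}}
\begin{proof}
Choose finitely supported priors $\pi^m\to\pi$ weakly, each giving positive probability to every $e\in E$. The game with prior $\pi^m$ is finite and has perfect recall, so it has a sequential equilibrium \citep{kw}. Let $\sigma^m$ be the principal's strategy. At each public history $h$ at which the agent moves, let $\nu_h^m$ be the joint law of his type and action, computed from the principal's belief when she made the pending offer. There are finitely many histories. Along a subsequence, $\sigma^m\to\sigma$ and $\nu^m_h\to\nu_h$ weakly for every $h$. We take the type marginal of $\nu_h$ as the belief at $h$ and at the preceding move of the principal. It does not depend on the pending offer, and it equals $\pi$ at the start.

Let $\ell_h^m(t,\alpha)\ge0$ be type $t$'s loss against $\sigma^m$ from taking the available action $\alpha$ at $h$ and continuing optimally. These functions are continuous in $\theta$ and converge uniformly to the corresponding loss $\ell_h$ against $\sigma$. Since $\int\ell_h^m\,d\nu_h^m=0$, we have $\int\ell_h\,d\nu_h=0$. So $\nu_h$ is concentrated on available and optimal actions. Define the agent's strategy at $h$ as the conditional law of the action given the type under $\nu_h$. On the null set of types for which this is not optimal, let him take the first optimal action in a fixed list. By backward induction, every type acts optimally everywhere.

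If $\nu_h(\alpha)>0$, then $\nu_h^m(\cdot\mid\alpha)\to\nu_h(\cdot\mid\alpha)$, so Bayes' rule holds in the limit. Finally, the principal's payoff depends only on the public history. Her continuation payoff from any strategy at any history is therefore a polynomial in her own probabilities and the action probabilities $\nu_h^m(\alpha)$. These converge, so $\sigma$ is optimal at every history.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:guar}}
\begin{proof}
Replacing $q$ by $\min\{q,q^o\}$ preserves \eqref{eq:D}, by the monotonicity in \eqref{eq:sc}, and weakly raises $S_t(q(t))$. So assume $q\le q^o$. Put
\[
A(e,i)=\{\theta:q(\theta,e)\ge x_i\}.
\]
When $e$ has been shown in period $i$, the principal offers $0$ if $A(e,i)$ is empty. Otherwise, with $p=\sup A(e,i)$, she offers the smallest grid payment strictly above $c_i(p)$. This payment is at most $c_i(p)+\eta$.

\medskip\noindent\textbf{Step 1: Cumulative pay is bounded.}
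We claim that whenever the agent has completed $i$ periods, has shown $e$, and has been paid $Y$,
\begin{equation}\label{eq:inv}
Y-C(x_i,\theta)\le U(\theta,e)+i\eta\qquad\text{for every }\theta\in[0,1].
\end{equation}
This holds at the start because $U\ge0$. Presenting evidence preserves it, because \eqref{eq:D} with $\theta=\theta'$ shows that $U$ is non-decreasing in $e$.

Suppose it holds with pay $Y$ after $i-1$ periods, and the agent accepts in period $i$ with $e$ shown. If the offer is $0$, or if $\theta\ge p$, the left side rises by at most $\eta$. If $\theta<p$, take $\theta'\in A(e,i)$ with $\theta'>\theta$. Then
\begin{align*}
Y+c_i(\theta')-C(x_i,\theta)
&=\big[Y-C(x_{i-1},\theta')\big]+C(x_i,\theta')-C(x_i,\theta)\\
&\le U(\theta',e)+(i-1)\eta+C\big(q(\theta',e),\theta'\big)-C\big(q(\theta',e),\theta\big)\\
&\le U(\theta,e)+(i-1)\eta .
\end{align*}
The first inequality uses the induction hypothesis and $x_i\le q(\theta',e)$, and the second is \eqref{eq:D}. Letting $\theta'\to p$ within $A(e,i)$ and adding $\eta$ gives \eqref{eq:inv}.

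\medskip\noindent\textbf{Step 2: No period loses more than $\eta$.}
For $\theta'\in A(e,i)$ we have $x_i\le q^o(\theta',e)$. Concavity gives
\[
P\delta-a(e)c_i(\theta')=S_{(\theta',e)}(x_i)-S_{(\theta',e)}(x_{i-1})\ge0 ,
\]
and so $P\delta\ge a(e)c_i(p)$. The final evidence $\hat e$ satisfies $a(\hat e)\le a(e)\le 1$. Hence every accepted offer, including an offer of $0$, contributes at least $-\eta$ to the principal's payoff.

\medskip\noindent\textbf{Step 3: Nobody leaves early.}
Fix $t=(\theta,e)$ and let $m=\lfloor q(t)/\delta\rfloor$. Suppose that the agent quits in a period $i\le m$. By (F2) he has shown $e$. Since $\theta\in A(e,i)$, the offer exceeds $c_i(\theta)$, contradicting (F1). So he completes period $m$.

By Step 1, his pay for the first $m$ periods is at most $U(t)+C(x_m,\theta)+m\eta$. By (F2), $\hat e=e$. Applying Step 2 to the later periods, the principal's payoff is at least
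\[
Px_m-a(e)\big(U(t)+C(x_m,\theta)\big)-n\eta\ \ge\ S_t(q(t))-a(e)U(t)-P\delta-n\eta ,
\]
because $q(t)-\delta\le x_m\le q(t)$. Finally, $P\delta+n\eta=\varepsilon_n$.
\end{proof}

\subsection*{Proof of Lemma~\ref{lem:bench}}
\begin{proof}
\textbf{The value.} Take a contract and let $\mu(t)=\E Q_t$. By \eqref{eq:sc} and Jensen's inequality, $(\mu,U)$ satisfies \eqref{eq:D}. Incentive compatibility makes each $U(\cdot,e)$ Lipschitz with constant $\max|C_\theta|$, so $U$ is bounded. Since $S_t''\le-\kappa$,
\begin{equation}\label{eq:var}
J(\mu,U)\ \ge\ \text{profit}+\frac\kappa2\int\Var Q_t\,d\pi .
\end{equation}
Thus $V\le\sup J$.

Conversely, fix a downward feasible $(q,U)$ and the strategy of Lemma~\ref{lem:guar}. Among his finitely many plans, let each type choose the first one that maximizes his rent and ends with all his evidence shown. Such a plan exists, because presenting evidence just before leaving changes neither output nor pay. It obeys (F1) along its path, by optimality. Each type can reproduce the output and pay of any type with weakly less evidence, and can obtain zero, so the result is a contract. Its profit is at least $J(q,U)-\varepsilon_n$, and every type $(1,e)$ has rent at most $n\eta=\delta$. Letting $n\to\infty$ gives $V=\sup J$.

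\medskip\noindent\textbf{Stability.}
Take two contracts with profits $V-\varepsilon$ and $V-\varepsilon'$, and with mean outputs $\mu$ and $\mu'$. By \eqref{eq:sc}, the average of $(\mu,U)$ and $(\mu',U')$ is downward feasible. Strong concavity and \eqref{eq:var} give
\[
V\ \ge\ V-\frac{\varepsilon+\varepsilon'}2+\frac\kappa4\int(\Var Q_t+\Var Q_t')\,d\pi+\frac\kappa8\int(\mu-\mu')^2d\pi .
\]
Therefore
\begin{equation}\label{eq:stab}
\int\big[\Var Q_t+\Var Q'_t+(\mu-\mu')^2\big]\,d\pi\le\frac{4(\varepsilon+\varepsilon')}{\kappa}.
\end{equation}

\medskip\noindent\textbf{Existence.}
Take contracts with profits tending to $V$. By \eqref{eq:stab}, mean outputs converge in $L^2(\pi)$ to some $q^*$, and variances vanish in $L^1(\pi)$. On each group of positive probability, the rent functions are equi-Lipschitz and have bounded integrals. Pass to a subsequence along which rents converge uniformly on these groups, and along which $\E(Q_t-q^*(t))^2\to0$ for all $t$ in a Borel set $D$ of full measure contained in them. The limit is a deterministic assignment on $D$ that has profit $V$ and satisfies all constraints among types in $D$.

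To extend it, let $M_e$ be the closure of the set consisting of $(0,0)$ and the output--wage pairs of the types in $D$ with evidence $\preceq e$. These sets are compact and increase with $e$. Give each type $(\theta,e)\notin D$ the best element of $M_e$ that has the largest output. Every type now receives a best element of his $M_e$, so this is an optimal contract.

\medskip\noindent\textbf{Uniqueness and parts 1--3.}
Inequality \eqref{eq:stab} gives uniqueness of output and part 1. Suppose that $(\mu,U)$ and $(\mu',U')$ come from optimal contracts. By \eqref{eq:sc}, the pair $(\min\{\mu,\mu'\},\min\{U,U'\})$ is downward feasible. Its value would exceed $V$ unless $U=U'$ almost everywhere. By continuity, the two rent functions agree on the support of $\pi$. The existence argument applies to every subsequence of a maximizing sequence, which proves part 2.

If $q^*>q^o$ with positive probability, truncation at $q^o$ would raise $J$ above $V$. Finally, apply part 2 to the contracts built from $(q^*,U^*)$ in the first step. They give $(1,e)$ a rent of at most $\delta\to0$, which completes part 3.
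\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}
\begin{proof}
Existence for strictly increasing $B$ is Lemma~\ref{lem:exist}. Every equilibrium under consideration satisfies (F1) and (F2) at all histories, which gives part 1.

The equilibrium outcome is a contract. Indeed, type $(\theta,e)$ receives his rent plus $B(e)$. He can follow the strategy of any $(\theta',e')$ with $e'\preceq e$, and present the rest of his evidence just before leaving. This gives him the lottery $(Q,w)$ of that type, again with $B(e)$. He can also show $e$ and quit at once. Since $\hat e=e$, the principal's payoff is the profit of this contract, so it is at most $V$.

She can deviate to the strategy of Lemma~\ref{lem:guar} for $(q^*,U^*)$. The agent obeys (F1) and (F2) after this deviation as well, so she earns at least $V-\varepsilon_n$. This proves part 2. Part 3 and the convergence of rents follow from Lemma~\ref{lem:bench}.

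It remains to show that an equilibrium with (F2) exists when $B\equiv0$. Take any equilibrium for a strictly increasing $B$. A profitable deviation under $B\equiv0$, completed by full disclosure before leaving, would also be profitable under that $B$. The principal's incentives do not involve $B$. So the same assessment is an equilibrium when $B\equiv0$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:cost}}
\begin{proof}
Fix an equilibrium. Let $h$ be a history of positive probability at which the principal moves and after which, with probability one, no evidence is presented. At $h$, let $x_i$ be the output, $Y$ the pay so far, $e$ the evidence shown, and $\rho$ the conditional distribution of $\theta$. Let $\Pi^h$ be the principal's conditional expected payoff minus $Px_i-a(e)Y$. Let $V^h$ be the value of the one-group problem with prior $\rho$, credit $\tau(e)$, and cost $C(x_i+q,\theta)-C(x_i,\theta)$ for $q\in[0,\bar q-x_i]$. This cost satisfies Assumption~\ref{as:cost}. We make two observations.

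First, $\Pi^h\ge V^h-\varepsilon_n$. From $h$ on, the principal can use the strategy of Lemma~\ref{lem:guar} for this one-group problem, with the same $\delta$ and $\eta$, and repeat her offer whenever evidence is presented. The agent obeys (F1), and (F2) is vacuous with one group. Further evidence can only raise the credit on non-negative wages. Having fewer than $n$ periods left only reduces the error.

Second, $\Pi^h$ is the profit of a contract for this one-group problem. Let $u(\theta)\ge0$ be the highest continuation rent that cost type $\theta$ can obtain from $h$ without presenting evidence. Almost every agent at $h$ presents none and acts optimally, so he attains $u(\theta)$. Assign to $\theta$ the conditional law of continuation output and pay given $h$ and $\theta$. On the exceptional $\rho$-null set, use a plan that attains $u(\theta)$. This is a contract with rents $u$ and profit $\Pi^h$.

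Now suppose that evidence is presented with positive probability. It is never attached to the last acceptance, since that would cost at least $k$ and bring nothing. As the tree is finite, there is a history $h$ as above that immediately follows a presentation. The agent could have quit instead of presenting, so $u(\theta)\ge k$ for $\rho$-almost every $\theta$. Reduce every wage in the contract above by $k$, and give $(0,0)$ to the types with $u(\theta)<k$. The result is a contract with profit $\Pi^h+a(e)k$. Hence
\[
V^h\ \ge\ \Pi^h+\underline a\,k\ \ge\ V^h-\varepsilon_n+\underline a\,k\ >\ V^h,
\]
a contradiction.

So no evidence is presented, and both observations apply to the initial history, where $V^h=V^0$. They give the bounds on profit, and Lemma~\ref{lem:bench} gives the bound on output.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:hide}}
\begin{proof}
Let $I$ be a regular interval. Write $v=P/(1-\tau)$, $p=p_T$, and $H_n(x)=\Pr(Z>x\mid T)$. Let $U_n$ denote equilibrium rents. It suffices to show that every subsequence has a further subsequence along which \eqref{eq:hide} holds. By Helly's theorem and Theorem~\ref{thm:main}, we may therefore assume that $H_n$ converges pointwise to a non-increasing $H$, and that $\E|Q_{(\theta,N)}-q^*(\theta,N)|\to0$ for almost every $\theta$.

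\medskip\noindent\textbf{Step 1: The optimal pay scales.}
Put $W_j(x)=\int_0^xC_q(z,p_j(z))\,dz$. Within each group $q^*$ is non-increasing, and $U^*(1,j)=0$ by Lemma~\ref{lem:bench}. The envelope formula and Fubini's theorem give
\begin{align*}
U^*(\theta,j)&=\int_\theta^1C_\theta\big(q^*(s,j),s\big)\,ds
=\int_0^{q^*(\theta,j)}\big[C_q(z,p_j(z))-C_q(z,\theta)\big]\,dz\\
&=\max_x\,\big[W_j(x)-C(x,\theta)\big].
\end{align*}
The last equality holds because the integrand is non-negative below $q^*(\theta,j)$ and non-positive above it. Thus the optimal wage of $(\theta,j)$ is $W_j(q^*(\theta,j))$. Since $p$ is non-increasing, $x$ attains the maximum for the type $(p(x),T)$. So
\begin{equation}\label{eq:WW}
W_T(x)=U^*(p(x),T)+C(x,p(x))\ \ge\ U^*(p(x),N)+C(x,p(x))\ \ge\ W_N(x).
\end{equation}

\medskip\noindent\textbf{Step 2: Pay before disclosure.}
Let $Y(x)$ be the cumulative pay at output $x$ of an agent who always accepts and shows nothing, interpolated linearly between periods. It is random if the principal mixes, and it is $L$-Lipschitz. A trait agent has received $Y(Z)$ when he discloses. We claim that
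\begin{equation}\label{eq:pre}
\limsup_n\ \E\big[Y(Z)-W_N(Z)\mid T\big]\le0 .
\end{equation}

Fix $\zeta>0$. Choose $1=\theta_0>\theta_1>\dots>\theta_m>\theta_{m+1}=0$ with gaps at most $\zeta$, such that the output of $(\theta_l,N)$ converges in mean to $y_l=q^*(\theta_l,N)$ for $1\le l\le m$. Put $y_0=0$ and $y_{m+1}=\bar q$. Then
\[
U_n(\theta_l,N)=\E Y(y_l)-C(y_l,\theta_l)+o(1)\qquad(0\le l\le m).
\]
For $l\ge1$ this follows from the Lipschitz property of $Y$ and $C$. For $l=0$ it follows from $U_n(1,N)\to0$.

Type $(\theta_l,N)$ can draw a fictitious trait agent from $F^T$ and run that agent's strategy on the offers he receives, which generates $Z$. He can then work until
\[
Z_l=\min\{\max\{Z,y_l\},\,y_{l+1}\},
\]
rounded up to a whole period, and quit. This deviation is not profitable, so
\[
\E\big[Y(Z_l)-Y(y_l)\big]\le\E\big[C(Z_l,\theta_l)-C(y_l,\theta_l)\big]+o(1).
\]
Sum over $l=0,\dots,m$. The left sides add up to $\E Y(Z)$. For $z\in[y_l,y_{l+1})$ we have $\theta_{l+1}\le p_N(z)\le\theta_l$. The right sides therefore add up to at most $\E W_N(Z)+\zeta\,\bar q\max C_{q\theta}+o(1)$. Since $\zeta$ is arbitrary, \eqref{eq:pre} follows.

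\medskip\noindent\textbf{Step 3: Equilibrium profit after disclosure.}
Per trait agent, and divided by $1-\tau$, the principal's profit from the periods after disclosure is
\[
R_n=\E\big[v(Q-Z)-(w-Y(Z))\mid T\big].
\]
By Theorem~\ref{thm:main} and Step 1, $\E[w\mid T]\to\E[W_T(q^*)\mid T]$. Together with \eqref{eq:WW} and \eqref{eq:pre}, this gives
\begin{align*}
R_n&\le\E\big[v(q^*-Z)-W_T(q^*)+W_T(Z)\mid T\big]+o(1)\\
&=\int_0^{\bar q}\big[v-C_q(x,p(x))\big]\big[F^T(p(x))-H_n(x)\big]\,dx+o(1),
\end{align*}
where we used $\Pr(q^*>x\mid T)=F^T(p(x))$. Let $X=\{x:p(x)>0\}$. Outside $X$ we have $F^T(p(x))=0$, and the integral of $H_n$ over that set is at most $\E[(Q-q^*)^+\mid T]\to0$, because $Z\le Q$ and $q^*\le\sup X$ almost surely. Hence $\limsup R_n\le\Phi(p)$, where
\[
\Phi(g)=\int_X\big[v-C_q(x,g(x))\big]\big[F^T(g(x))-H(x)\big]\,dx .
\]

\medskip\noindent\textbf{Step 4: A deviation after disclosure.}
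Let $\psi$ be continuously differentiable with compact support in $I$, and let $g=p+s\psi$. By regularity, for small $|s|$ the function $g$ is non-increasing, takes values in $[0,1]$, and is positive exactly on $X$. It also satisfies
\begin{equation}\label{eq:margin}
v\ge C_q(x,g(x))\qquad(x\in X).
\end{equation}
On the support of $\psi$ this follows from regularity. Elsewhere it follows from $q^*\le q^o$, applied to types just below $p(x)$.

Let the principal follow her equilibrium strategy until evidence is presented. In each period $i$ from then on, she offers the smallest grid payment strictly above $c_i(g(x_i))$ if $x_i\in X$, and $0$ otherwise. Play before disclosure is unchanged, and so is the joint law of $\theta$ and $Z$.

By \eqref{eq:margin} and convexity of $C$, no such offer exceeds $v\delta+\eta$. By (F1) and the monotonicity of $g$, an agent of cost $\theta$ works in every remaining period with $g(x_i)>\theta$. Since $g$ is monotone, the associated Riemann sums have error $O(\delta)$, uniformly in $\theta$ and $Z$. The profit after disclosure, normalized as $R_n$ is, is thus at least
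\[
\int_X\big[v-C_q(x,g(x))\big]\Pr\big(Z\le x,\ \theta<g(x)\mid T\big)\,dx-o(1).
\]
The probability is at least $F^T(g(x))-H_n(x)$, and its coefficient is non-negative. The deviation is not profitable, so $\liminf R_n\ge\Phi(g)$.

\medskip\noindent\textbf{Step 5: The first-order condition.}
Steps 3 and 4 give $\Phi(p+s\psi)\le\Phi(p)$ for all small $s$ of either sign. Differentiating at $s=0$,
\[
\int_I\psi(x)\Big\{\big[v-C_q(x,p(x))\big]f^T(p(x))-C_{q\theta}(x,p(x))\big[F^T(p(x))-H(x)\big]\Big\}\,dx=0 .
\]
As $\psi$ is arbitrary, $H$ equals the right side of \eqref{eq:hide} almost everywhere on $I$. That expression is continuous and $H$ is monotone, so they are equal everywhere on $I$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop:deadline}}
\begin{proof}
Let $G$ be the event that the agent is a trait agent and shows nothing. An equilibrium outcome of the modified game is a contract, since each type can imitate any type with weakly less evidence and can quit. The principal's payoff is the profit of this contract minus $\tau\,\E[w\mathbf 1_G]$, so it is at most $V$.

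Suppose that her payoff tends to $V$ along a subsequence. Then the profits of these contracts tend to $V$, and $\E[w\mathbf 1_G]\to0$. An agent who shows nothing can quit at once, so
\[
\E[w\mathbf 1_G]\ \ge\ \E[C(Q,\theta)\mathbf 1_G]\ \ge\ \tfrac12\min C_{qq}\ \E[Q^2\mathbf 1_G].
\]
Her payoff on $G$ therefore vanishes. By Lemma~\ref{lem:bench}, her total payoff from agents who show nothing converges to the profit that $(q^*,U^*)$ earns on the non-trait group. Let $V^N$ be the value of that group's one-group problem. By the hypothesis and the uniqueness in Lemma~\ref{lem:bench}, this limit is strictly less than $(1-\pi_T)V^N$.

Let her deviate, when nothing is shown, to the strategy of Lemma~\ref{lem:guar} for the optimal contract of that one-group problem. Disclosure decisions precede her first move, so they are unaffected, as is her payoff from those who disclose. She earns at least $(1-\pi_T)(V^N-\varepsilon_n)$ from non-trait agents. By Step 2 in the proof of Lemma~\ref{lem:guar}, she loses at most $n\eta=\delta$ on $G$. For large $n$ the deviation is profitable, a contradiction.
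\end{proof}

\end{document}
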